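# Which functions does the method of ellipcenters minimize in one step?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Ellipcenters (ME) is known to minimize, in a single iteration, every strongly convex quadratic whose matrix has at most two distinct eigenvalues. We prove a converse among all differentiable strongly convex functions. ME reaches the minimizer in one step from every point of a level set if and only if that level set is an ellipsoid centered at the minimizer with at most two distinct semi-axes. No symmetry and no second derivatives are assumed, and in the plane the result characterizes the ellipse by its normal chords. From it we derive a necessary and sufficient condition for the ME step to be superlinear near the solution. For the variant of ME that searches the whole plane of the two gradients, the answer is different. In dimension at least three, an analytic level set that is not of constant width is solved in one step from almost every point exactly when its radial function is constant on the leaves of an isoparametric family of the sphere. All such families occur, including the inhomogeneous ones.

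## 1 Introduction

This paper determines the problems that the Method of Ellipcenters (ME) solves in a single iteration. The method is due to Behling, Corrêa Aquines, Ferreira Zanatta and Guigues [1]. Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be differentiable and strongly convex. From a non-stationary point $x$, ME follows $-\nabla f(x)$ until it returns to the level set of $x$, at a point $y$. When the gradients at $x$ and $y$ are linearly independent, it forms the plane
$$\Pi(x):=x+\operatorname{span}\{\nabla f(x),\nabla f(y)\}$$
and considers the ellipses $E$ such that:

- **ME1** $E$ lies in $\Pi(x)$;
- **ME2** $E$ passes through $x$ with normal $\nabla f(x)$;
- **ME3** $E$ passes through $y$ with normal $\nabla f(y)$.

Their centers fill a half-line issuing from $(x+y)/2$, and the next iterate minimizes $f$ on that half-line [2]. Bello-Cruz [3] studies the variant that minimizes $f$ on all of $\Pi(x)$, which we call the *plane search*. The two methods agree on quadratics.

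It is shown in [1] that one iteration solves any strongly convex quadratic in the plane, and the same behavior is reported for some larger instances. Behling, Guigues and Oviedo [4, Theorem 4.1] proved it for all quadratics with at most two distinct eigenvalues, in agreement with the finite termination of conjugate gradients [5]. Bello-Cruz [3, Theorem 5.1] proved that the plane search is superlinear when the Hessian at the minimizer exists and has at most two distinct eigenvalues. All these conditions are sufficient ones. We ask whether other level sets are solved in one step. To our knowledge, this question has not been considered before.

For ME the answer is no (Theorem 3.5). In the plane, the hypothesis says that for every normal chord, the line through its midpoint and the intersection of its end tangents passes through a fixed point. Classical characterizations of the ellipse of this kind, such as that of Bertrand and Brunn by midpoints of parallel chords, use a two-parameter family of chords; see the survey [6]. Here each point has just one partner, which depends on the unknown curve. The resulting equation relates the curve at two distant points, and we solve it by finding an energy that cannot increase from an arc to the opposite arc.

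For the plane search the answer is yes. The analytic solutions correspond to the isoparametric hypersurfaces of the sphere, that is, those with constant principal curvatures (Theorem 5.3). The proof iterates the map $x\mapsto y$, known in planar billiard dynamics as the slap map [7]. Its last step adapts the known passage from transnormal to isoparametric functions [8, 9] and uses Münzner's structure theorem [10]. Norms built from isoparametric families were studied by Xu [12] for a different purpose.

The paper is arranged as follows. Section 2 recalls the algorithm and gives two basic properties. Section 3 characterizes one-step convergence of ME, and Section 4 applies this to superlinear convergence. Section 5 treats the plane search. Examples are given in Section 6 and final remarks in Section 7.

Throughout, $f$ is differentiable and $\mu$-strongly convex, hence $C^1$. We translate so that its minimizer is $0$ and $f(0)=0$. The Euclidean scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the unit sphere is $\mathbb S$, and $\operatorname{grad}$ is the gradient on $\mathbb S$. For a fixed $c>0$ we put $M=\{f=c\}$ and $K=\{f\le c\}$.

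## 2 Method of ellipcenters for a strongly convex function

### 2.1 Algorithm

We write the iteration of [2] in terms of unit normals.

---

**One iteration of ME**

**Input:** a point $x\neq0$.

**Step 1.** Let $\nu=\nabla f(x)/\|\nabla f(x)\|$. Find $\ell>0$ such that $y=x-\ell\nu$ satisfies $f(y)=f(x)$. Let $\tilde\nu=\nabla f(y)/\|\nabla f(y)\|$.

**Step 2.** Compute
$$\cos\alpha=-\langle\nu,\tilde\nu\rangle,\qquad m=\frac{x+y}2,\qquad d=-\tilde\nu-\frac{1+\cos^2\alpha}{2\cos\alpha}\,\nu .$$

**Step 3.** Return the minimizer $\mathrm{ME}(x)$ of $f$ on $\Lambda(x)=\{m+vd: v\ge0\}$.

---

The number $\ell$ exists and is unique [1, Section 5]. Strong convexity gives $\langle\tilde\nu,y-x\rangle>0$, so $\cos\alpha>0$. If the gradients are dependent, then $d=0$ and $\mathrm{ME}(x)=m$. Otherwise $d$ is a positive multiple of the direction in [2, (9)], and $\Lambda(x)\setminus\{m\}$ is the set of centers of the ellipses satisfying ME1–ME3 [2, Lemma 3.7].

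### 2.2 Properties of the algorithm

The first lemma turns one-step convergence into an equation.

**Lemma 2.1.** *For every $z\in\Lambda(x)$, the vectors $x-z,\nu,\tilde\nu$ are linearly dependent and $\langle\tilde\nu,y-z\rangle=\langle\nu,x-z\rangle\cos\alpha$. In particular, $\mathrm{ME}(x)=0$ implies*
$$x,\nu,\tilde\nu\ \text{ are linearly dependent}\quad\text{and}\quad\langle\tilde\nu,y\rangle=\langle\nu,x\rangle\cos\alpha. \tag{C}$$

*Proof.* We have $x-z\in\operatorname{span}\{\nu,\tilde\nu\}$. At $z=m$, both sides of the equation equal $\frac\ell2\cos\alpha$. Moreover, $\langle\tilde\nu,d\rangle=-\frac12\sin^2\alpha=\langle\nu,d\rangle\cos\alpha$. ∎

Define $R:M\to M$ by $R(x)=y$, and let $h(\nu)=\max_{z\in K}\langle\nu,z\rangle$ be the support function of $K$. For $\nu\ne0$ the maximizer $X(\nu)$ is unique and is the Euclidean gradient of $h$. For $\nu\in\mathbb S$, it is the point of $M$ with outer normal $\nu$, and
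$$X(\nu)=h(\nu)\nu+\operatorname{grad}h(\nu).$$

**Lemma 2.2.** *The map $R$ is continuous and onto, and it is analytic if $f$ is analytic near $M$. The map $X$ is Lipschitz on $\mathbb S$.*

*Proof.* The derivative of $f(x-\ell\nu)$ in $\ell$ is $\|\nabla f(y)\|\cos\alpha>0$, so the regularity of $R$ follows from the implicit function theorem. Given $y\in M$, a point $x\in M$ farthest from $y$ satisfies $R(x)=y$.

Let $G=\max_M\|\nabla f\|$, $x=X(\nu)$ and $x'=X(\nu')$. Strong convexity gives $\langle\nu,x-x'\rangle\ge\frac{\mu}{2G}\|x-x'\|^2$. Adding the symmetric inequality yields $\|x-x'\|\le\frac G\mu\|\nu-\nu'\|$. ∎

## 3 Analysis of one-step convergence

In the four lemmas below, **we assume that (C) holds at every point of $M$**. We regard all quantities as functions of $\nu\in\mathbb S$ through $x=X(\nu)$. The equation in (C) then reads
$$h(\tilde\nu)=h(\nu)\cos\alpha. \tag{1}$$
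Put
$$u=\frac{\|\operatorname{grad}h\|}{h},\qquad U=\{u>0\},\qquad e=-\frac{\operatorname{grad}h}{\|\operatorname{grad}h\|}\ \text{ on }U.$$
By Lemma 2.2, $u$ is Lipschitz on $\mathbb S$ and $e$ is locally Lipschitz on $U$.

On $U$ we have $x=h(\nu-ue)$, so (C) gives $\tilde\nu\in\operatorname{span}\{\nu,e\}$. We fix the sign of $\alpha\in(-\pi/2,\pi/2)$ by writing
$$\tilde\nu=-(\cos\alpha\,\nu+\sin\alpha\,e),$$
and we set $\tilde e=\sin\alpha\,\nu-\cos\alpha\,e$ and $\tau=\tan\alpha$. The function $\tau$ is continuous on $U$. It is bounded because $\cos\alpha$ is continuous and positive on $\mathbb S$.

**Lemma 3.1.** *On $U$, the function $\tau$ is $C^1$ and*
$$\langle y,\tilde e\rangle=h\Big(\frac u{\cos\alpha}-\sin\alpha\Big),\qquad \operatorname{grad}\tau=\Big(\frac\tau u-2-\tau^2\Big)e. \tag{2}$$

*Proof.* Inserting $y=(h-\ell)\nu-hue$ in (C) gives $\ell-h=h(1-u\tau)$. Hence
$$y=-h\big((1-u\tau)\nu+ue\big),$$
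and the first formula follows.

Give $\nu$ a small increment $\Delta\nu$ within $\mathbb S$. Put $\delta=\langle e,\Delta\nu\rangle$ and $r=\|\Delta\nu\|+|\Delta\alpha|$. The pair $(\nu,e)$ is orthonormal and $\Delta e=O(\|\Delta\nu\|)$. Therefore, up to $o(r)$,
$$\langle\nu,\Delta\nu\rangle=\langle e,\Delta e\rangle=0,\qquad\langle\nu,\Delta e\rangle=-\delta,\qquad \Delta\tilde\nu=\tilde e\,\Delta\alpha-\cos\alpha\,\Delta\nu-\sin\alpha\,\Delta e .$$
The Euclidean gradient of $h$ at $\tilde\nu$ is $y$. So, up to $o(r)$, the left side of (1) changes by $\langle y,\Delta\tilde\nu\rangle=\langle y,\tilde e\rangle(\Delta\alpha+\delta)$, and the right side by $-hu\cos\alpha\,\delta-h\sin\alpha\,\Delta\alpha$. Equating the two,
$$\frac{u}{\cos\alpha}\Delta\alpha=\Big(\sin\alpha-\frac u{\cos\alpha}-u\cos\alpha\Big)\delta+o(r).$$
Since $u>0$, this shows first that $\Delta\alpha=O(\|\Delta\nu\|)$, and then that $\alpha$ is differentiable with the continuous gradient
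$$\operatorname{grad}\alpha=\Big(\frac{\sin\alpha\cos\alpha}u-1-\cos^2\alpha\Big)e. \tag{3}$$
Multiplication by $1+\tau^2$ gives (2). ∎

The next lemma reduces the problem to great circles.

**Lemma 3.2.** *On $U$, the function $u$ is locally a function of $h$, and the integral curves of $e$ are arcs of great circles.*

*Proof.* Near a point of $U$, take a $C^1$ chart onto a box, with $h$ as first coordinate. By (2), $\operatorname{grad}\tau$ is parallel to $\operatorname{grad}h$. Thus $\tau=T(h)$ in the chart, with $T$ of class $C^1$ and
$$hT'(h)=\frac{2+T(h)^2}{u}-\frac{T(h)}{u^2}.$$
For fixed $h$, this equation has at most two solutions $u$. As $u$ is continuous and the slices of the box are connected, $u$ is a function of $h$.

The function $\Theta=-\int dh/(h\,u(h))$ then has gradient $e$, a unit vector. The length of any curve in the chart is at least the increment of $\Theta$ along it, with equality for integral curves of $e$. These curves are therefore geodesics. ∎

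We call a maximal integral curve of $e$ a *descent arc*. Since $h$ decreases strictly along it, a descent arc has the form $\{\nu(\theta):a<\theta<b\}$, where $\nu(\cdot)$ is a great circle with unit speed, $b-a<2\pi$, and $\nu(a),\nu(b)\notin U$.

**Lemma 3.3.** *We have $\alpha>0$ on $U$. If $\nu\notin U$, then $\alpha=0$, $-\nu\notin U$ and $h(-\nu)=h(\nu)$.*

*Proof.* Let $C>0$ be a Lipschitz constant of $u$. Fix a point $\theta_0$ of a descent arc and put $I(\theta)=\exp(-\int_{\theta_0}^\theta u^{-1})$. By (2), $(\tau I)'=-(2+\tau^2)I$. Since $u(\theta)\le C(b-\theta)$, we have $I(\theta)\to0$ as $\theta\to b$. Using also $u(\theta_0+t)\le u(\theta_0)+Ct$, we obtain
$$0<\tau(\theta_0)=\int_{\theta_0}^b(2+\tau^2)I\le\big(2+\sup_U\tau^2\big)\int_0^{2\pi}\Big(1+\frac{Ct}{u(\theta_0)}\Big)^{-1/C}dt .$$
The last integral tends to $0$ with $u(\theta_0)$. By continuity, $\alpha=0$ on $\partial U$.

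For any $\nu\notin U$ we have $x=h\nu$, so (C) gives $\ell=2h$ and $y=-x$. If $\nu\notin\overline U$, then $h$ is constant near $\nu$. In that case $M$ contains an open piece of the sphere of radius $h$ around $y$, and again $\alpha=0$. Thus $\tilde\nu=-\nu$ and $X(-\nu)=-h(\nu)\nu$ for all $\nu\notin U$, which gives the remaining assertions. ∎

We come to the main step. Along a great circle, the squared support function $s$ of a centered ellipse makes $s''/2+2s$ constant. We compare a weighted square integral of this expression on two opposite arcs.

**Lemma 3.4.** *Every descent arc has length $\pi/2$, and on it*
$$h(\nu(\theta))^2=h(-\nu(\theta))^2=\lambda_1\cos^2(\theta-a)+\lambda_2\sin^2(\theta-a)$$
*for some $\lambda_1>\lambda_2>0$. In particular, $h$ is even on $\mathbb S$.*

*Proof.* Put $s_1(\theta)=h(\nu(\theta))^2$ and $s_2(\theta)=h(-\nu(\theta))^2$. Both have Lipschitz derivatives. By Lemma 3.3, they agree at $a$ and at $b$, and their derivatives vanish there.

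*The opposite arc.* Along the arc, $\tilde\nu=-\nu(\varphi)$ and $\tilde e=-\nu'(\varphi)$, where $\varphi(\theta)=\theta+\alpha(\theta)$. The map $\varphi$ is continuous on $[a,b]$, fixes $a$ and $b$, and satisfies $\varphi(\theta)>\theta$ in between. So every $\psi\in(a,b)$ is a value of $\varphi$, and $X(-\nu(\psi))$ is the corresponding point $y$, which lies in the plane of the circle. Hence $\operatorname{grad}h$ is tangent to the circle at $-\nu(\psi)$, and it is nonzero by Lemma 3.3. As $s_2(a)>s_2(b)$, the opposite arc $\theta\mapsto-\nu(\theta)$ is also a descent arc. The roles of $s_1$ and $s_2$ are therefore symmetric.

Define the bounded functions $D_i$ and the energies $J_i$ by
$$D_i=\tfrac12s_i''+2s_i,\qquad J_i=\int_a^bD_i^2\,(-s_i')\,d\theta,\qquad i=1,2.$$

*An identity.* On $(a,b)$, set
$$p=-s_1',\qquad q=-s_2'(\varphi),\qquad W=s_1-s_2(\varphi),\qquad D=s_1+\frac p\tau .$$
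From (1), (2) and (3),
$$p=2s_1u,\quad q=2s_1(\sin\alpha\cos\alpha-u),\quad W=s_1\sin^2\alpha,\quad\varphi'=\frac{\sin\alpha\cos\alpha}u-\cos^2\alpha .$$
Consequently,
$$p+q=s_1\sin2\alpha=\frac{2W}\tau,\qquad q=(\varphi'-\sin^2\alpha)\,p,\qquad W'=q\varphi'-p. \tag{4}$$

Let $\theta_*\in(a,b]$ be the first point where $\varphi=b$. On $(a,\theta_*)$ we have $a<\varphi<b$, so $q>0$. This gives $\varphi'>0$ and $u<\tau$. Hence $\varphi$ is a $C^1$ diffeomorphism from $(a,\theta_*)$ onto $(a,b)$, and $0<D<3s_1$ on $(a,\theta_*)$. The following derivatives are taken almost everywhere on that interval.

By (2), $\tau'p/\tau=4s_1-2D-\tau p$. Differentiating $\tau(D-s_1)=p$ therefore gives
$$\tau D'=2(D-D_1).$$
Differentiating $p+q=s_1\sin2\alpha$, and using $s_2(\varphi)=s_1\cos^2\alpha$, gives
$$D_1+D_2(\varphi)\varphi'=s_1(1+\varphi')+2s_1\cos^2\alpha+p\sin\alpha\cos\alpha=(1+\varphi')D .$$
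With $\varepsilon=D_2(\varphi)-D$, these two relations become $D_1=D-\varepsilon\varphi'$ and $\tau D'=2\varepsilon\varphi'$. By (4),
$$\begin{aligned}D_2(\varphi)^2q\varphi'-D_1^2p&=D^2(q\varphi'-p)+2D\varepsilon\varphi'(p+q)+\varepsilon^2\varphi'(q-\varphi'p)\\&=(D^2W)'-\varepsilon^2\varphi'p\sin^2\alpha .\end{aligned}$$
The function $D^2W$ is locally Lipschitz and tends to $0$ at $a$. Integration yields
$$J_2+\int_a^{\theta_*}\varepsilon^2\varphi'p\sin^2\alpha=\int_a^{\theta_*}D_1^2p+\lim_{\theta\uparrow\theta_*}D^2W. \tag{5}$$

*The boundary term.* If $\theta_*=b$, the limit in (5) is $0$, since $D$ is bounded and $W\to0$.

Suppose that $\theta_*<b$. At $\theta_*$ we have $q=0$ and $s_1\cos^2\alpha=s_2(b)=s_1(b)$. Thus, at that point,
$$p=s_1\sin2\alpha,\qquad D=s_1(1+2\cos^2\alpha),\qquad W=\int_{\theta_*}^bp .$$
Since $D_1p=-(p^2/4+s_1^2)'$, we get, with the right sides again evaluated at $\theta_*$,
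$$\int_{\theta_*}^bD_1p=s_1^2\big(\sin^2\alpha\cos^2\alpha+1-\cos^4\alpha\big)=DW .$$
The Cauchy–Schwarz inequality now gives $D^2W\le\int_{\theta_*}^bD_1^2p$.

*Conclusion.* In both cases, (5) implies
$$J_2+\int_a^{\theta_*}\varepsilon^2\varphi'p\sin^2\alpha\le J_1 .$$
In particular $J_2\le J_1$, and by symmetry $J_1\le J_2$. Hence $\varepsilon=0$ almost everywhere on $(a,\theta_*)$. Then $D$ is constant there, and $D_2$ is constant on $(a,b)$. By symmetry, so is $D_1$.

A decreasing solution of $s''+4s=\text{const}$ with $s'(a)=0$ has the stated form, and its next critical point is $a+\pi/2$. Thus $b=a+\pi/2$, and $s_1=s_2$ because their end values agree. Together with Lemma 3.3, this shows that $h$ is even. ∎

We can now assemble the arcs.

**Theorem 3.5.** *Let $f:\mathbb R^n\to\mathbb R$, $n\geq 2$, be differentiable and strongly convex with minimizer $0$, and let $M\neq\{0\}$ be a level set of $f$. The following are equivalent:*

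*(a) $\mathrm{ME}(x)=0$ for every $x\in M$;*

*(b) condition (C) holds for every $x\in M$;*

*(c) $M=\{x:\langle Ax,x\rangle=1\}$ for a symmetric positive definite matrix $A$ with at most two distinct eigenvalues.*

*Proof.* Lemma 2.1 shows that (a) implies (b).

That (c) implies (a) is the known direction [4]. If $x$ is an eigenvector of $A$, then $y=-x$ and $m=0$. Otherwise the plane $\operatorname{span}\{x,Ax\}$ is invariant under $A$ and equals $\Pi(x)$. It cuts $M$ in an ellipse with center $0$ that satisfies ME1–ME3, so $0\in\Lambda(x)$.

Assume (b). If $U$ is empty, then $h$ is constant and $M$ is a sphere centered at $0$. Suppose therefore that $U\ne\emptyset$, and put $s=h^2$.

If $n=2$, there are descent arcs of both orientations. Two such arcs and their opposites are four disjoint arcs of length $\pi/2$, so their closures cover the circle. Adjacent arcs share their end values, and Lemma 3.4 shows that $s$ is a quadratic form. This is (c).

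Let $n\ge3$, and let $\Omega$ be a connected component of $U$. On a descent arc,
$$\|\operatorname{grad}s\|^2=4(\lambda_1-s)(s-\lambda_2).$$
By Lemma 3.2 the left side is locally a function of $s$. Hence $(\lambda_1,\lambda_2)$ is locally constant, and so constant on $\Omega$. In particular, $s$ takes only the values $\lambda_1,\lambda_2$ on $\partial\Omega$. It follows that
$$N=\Omega\cap\{s=(\lambda_1+\lambda_2)/2\}$$
is a compact $C^1$ hypersurface of $\mathbb S$. It is connected, because the map sending a point of $\Omega$ to the midpoint of its descent arc is continuous and has image $N$. A shortest geodesic to $N$ meets $N$ orthogonally, so $\Omega$ is exactly the set of points at distance less than $\pi/4$ from $N$.

Let $V_1$ and $V_2$ be the sets of initial and terminal points of the descent arcs in $\Omega$. By the Jordan–Brouwer theorem, $\mathbb S\setminus N$ has two components $O_1,O_2$. Each contains one of the two connected halves of $\Omega\setminus N$, so we may number them with $V_i\subset O_i$. A geodesic from $O_1$ to $O_2$ crosses $N$. If its ends are outside $\Omega$, its length is at least $\pi/2$. Hence
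$$\langle v,v'\rangle\le0\qquad\text{for all }v\in O_1\setminus\Omega,\ v'\in O_2\setminus\Omega. \tag{6}$$

Since $h$ is even, $-\Omega$ is also a component of $U$. If $-\Omega=\Omega$, then $-V_1=V_1$. Otherwise the connected set $-\overline\Omega$ misses $N$ and lies in $O_1$ or in $O_2$. In all cases, $-V_1\subset O_1$ or $-V_2\subset O_2$. The sets $\pm V_i$ miss $U$, so (6) gives both $\langle v_1,v_2\rangle\le0$ and $\langle v_1,v_2\rangle\ge0$ for $v_i\in V_i$. Thus $V_1\perp V_2$.

Let $H_1=\operatorname{span}V_1$ and $H_2=H_1^\perp$. Define $Q(z_1+z_2)=\lambda_1\|z_1\|^2+\lambda_2\|z_2\|^2$ for $z_i\in H_i$. By Lemma 3.4, $s=Q$ on $\overline\Omega$. The set $\Omega$ is open in $\Sigma=\mathbb S\setminus(H_1\cup H_2)$. It is also closed in $\Sigma$, because $Q\in\{\lambda_1,\lambda_2\}$ on $\partial\Omega$.

As $n\ge3$, the set $\Sigma$ is either connected or has two opposite components. So $\Sigma=\Omega\cup(-\Omega)$, and by evenness and density $h^2=Q$ on $\mathbb S$. Therefore $K$ is the ellipsoid with semi-axes $\sqrt{\lambda_i}$ in $H_i$, which proves (c). ∎

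**Corollary 3.6.** *If $f$ is analytic near $M$ and (c) fails, then $\mathrm{ME}(x)\ne0$ for almost every $x\in M$.*

*Proof.* Condition (C) is a system of analytic equations on the connected manifold $M$. If it holds on a set of positive measure, it holds everywhere. ∎

## 4 Superlinear convergence

Theorem 3.5 requires no second derivatives, so it applies to limits of rescalings of $f$ at the minimizer. This gives an exact criterion for ME to behave locally like Newton's method.

Let $\mathcal E$ be the family of solid ellipsoids centered at $0$ with at most two distinct semi-axes. Let $\eta(c)$ be the infimum of the Hausdorff distances from $c^{-1/2}\{f\le c\}$ to members of $\mathcal E$.

**Theorem 4.1.** *Suppose that $\nabla f$ is $L$-Lipschitz. Then*
$$\|\mathrm{ME}(x)\|=o(\|x\|)\quad\text{as }x\to0 \tag{7}$$
*if and only if $\eta(c)\to0$ as $c\downarrow0$.*

*Proof.* The functions $f_c(z)=f(\sqrt c\,z)/c$ have the same constants $\mu$ and $L$. Their level sets $\{f_c=1\}$ lie between the spheres of radii $\sqrt{2/L}$ and $\sqrt{2/\mu}$. Since ME commutes with rescaling, (7) says that the ME step of $f_c$ tends to $0$ uniformly on $\{f_c=1\}$ as $c\downarrow0$.

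Take any sequence $c_j\downarrow0$. By the Arzelà–Ascoli theorem, along a subsequence, $f_j:=f_{c_j}$ and $\nabla f_j$ converge locally uniformly to a $\mu$-strongly convex function $f_\infty$ and its gradient. The sets $\{f_j\le1\}$ then converge to $\{f_\infty\le1\}$. Write $\mathrm{ME}_j$ for the step of $f_j$.

Suppose that $f_j(x_j)=1$ and $x_j\to x$. The auxiliary points are $y_j=x_j-t_j\nabla f_j(x_j)$ with $t_j\in[2/L,2/\mu]$, see [3, Lemma 3.1]. By uniqueness, they converge to the auxiliary point of $x$ for $f_\infty$. Hence $\nu_j,\tilde\nu_j,m_j,d_j$ converge to the corresponding vectors for $f_\infty$.

Assume (7). Every $x\in\{f_\infty=1\}$ is the limit of such points $x_j$, taken on its ray. Applying Lemma 2.1 with $z=\mathrm{ME}_j(x_j)\to0$ and passing to the limit gives (C) for $f_\infty$ at $x$. By Theorem 3.5, $\{f_\infty\le1\}\in\mathcal E$, so $\eta(c_j)\to0$ along the subsequence. As the original sequence was arbitrary, $\eta(c)\to0$.

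Conversely, assume $\eta(c)\to0$. Then $\{f_\infty\le1\}\in\mathcal E$, because symmetric matrices with at most two distinct eigenvalues form a closed set. Take any $x_j\in\{f_j=1\}$ and pass to a subsequence with $x_j\to x$. By Theorem 3.5, $m+vd=0$ for some $v\ge0$, and so
$$\tfrac\mu2\|\mathrm{ME}_j(x_j)\|^2\le f_j(m_j+vd_j)\to0 .$$
As $c_j$ and $x_j$ were arbitrary, (7) follows. ∎

The criterion is simplest when the rescalings have a single limit, as they do for piecewise quadratic objectives.

**Corollary 4.2.** *Suppose that $\nabla f$ is Lipschitz and has one-sided directional derivatives at $0$. Then (7) holds if and only if $\nabla f$ is differentiable at $0$ and $\nabla^2f(0)$ has at most two distinct eigenvalues.*

*Proof.* The maps $\nabla f_c$ converge pointwise, hence locally uniformly, and the limit $f_\infty$ is positively homogeneous of degree two. By Theorem 4.1, (7) holds exactly when $f_\infty$ is a quadratic form with at most two distinct eigenvalues. Locally uniform convergence of $\nabla f_c$ to a linear map is the same as differentiability of $\nabla f$ at $0$. ∎

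## 5 One-step convergence of the plane search

The plane search reaches the minimizer from $x$ exactly when $0\in\Pi(x)$. For $n=2$ this is automatic whenever the gradients are independent, so we take $n\ge3$.

We also set aside level sets of constant width. These are the ones with $\tilde\nu=-\nu$ everywhere, since $X(\nu)-X(-\nu)$ is parallel to $\nu$ exactly at the critical points of the width $h(\nu)+h(-\nu)$. On such a level set, the plane search is just the steepest descent step.

A *Cartan–Münzner polynomial* is a homogeneous polynomial $F$ of degree $g$, nonconstant on $\mathbb S$, such that
$$\|\nabla F(x)\|^2=g^2\|x\|^{2g-2},\qquad\Delta F(x)=\text{const}\cdot\|x\|^{g-2}.$$
Its level sets in $\mathbb S$ form an *isoparametric family*. We recall the following result from [10]; see also [11].

**Proposition 5.1 (Münzner).** *Let $N\subset\mathbb S$ be a compact connected hypersurface with unit normal $e$ and constant principal curvatures, $g$ of them distinct. Then $g\in\{1,2,3,4,6\}$, and the sets*
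$$N_t=\{\cos t\,\omega+\sin t\,e(\omega):\omega\in N\},\qquad t\in\mathbb R,$$
*are the level sets in $\mathbb S$ of a Cartan–Münzner polynomial of degree $g$.*

We first show that a typical orbit of $R$ is infinite.

**Lemma 5.2.** *Let $f$ be analytic near $M$, and suppose that $M$ is not of constant width. For a dense set of $x\in M$, the points $R^k(x)$, $k\ge0$, are distinct and none of them is parallel to its normal.*

*Proof.* The set $Z$ of points parallel to their normal is not all of $M$, since $M$ is not a sphere. As $R$ is onto, each $(R^k)^{-1}(Z)$ is a proper analytic subset of $M$, hence nowhere dense. By Baire's theorem, it remains to exclude an identity $R^j=R^k$ on $M$ with $j<k$. By surjectivity, such an identity would give $R^r=\mathrm{id}$ with $r=k-j$.

Suppose this holds. Let $x_0,y_0$ be the ends of a diameter of $K$, of length $\ell$. They are exchanged by $R$ and have the same tangent space. At either point, $dR=I-\ell B$, where $B=d\nu$ is the shape operator. Moreover, $\ell B-I$ is positive semidefinite, because $K$ lies in the ball of radius $\ell$ centered at the other point.

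Thus the derivative of $T=R^2$ at its fixed point $x_0$ is a product of two positive semidefinite operators, and its eigenvalues are real and nonnegative. Having finite order, it is the identity.

We finish with the usual averaging argument. In a chart centered at $x_0$, the map $\Psi=\sum_{i=0}^{r-1}T^i$ has derivative $rI$ and satisfies $\Psi\circ T=\Psi$. So $T=\mathrm{id}$ near $x_0$, and on all of $M$ by analyticity. Then every $x$ lies on the normal line at $R(x)$, so $\tilde\nu=-\nu$ everywhere. This means that $M$ has constant width, a contradiction. ∎

Write $M=\{\rho(\omega)\omega:\omega\in\mathbb S\}$, where $\rho>0$ is the radial function.

**Theorem 5.3.** *Let $n\ge3$, let $f$ be analytic near $M$, and suppose that $M$ is not of constant width. The following are equivalent:*

*(a) the plane search reaches $0$ in one step from a subset of $M$ of positive measure;*

*(b) it does so from every $x\in M$ at which the two gradients are independent;*

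*(c) $\rho$ is constant on each level set in $\mathbb S$ of some Cartan–Münzner polynomial.*

*Proof.* The gradients are dependent only on a proper analytic subset of $M$, which has measure zero. So (b) implies (a).

Assume (a). By analyticity, $x,\nu,\tilde\nu$ are dependent for every $x\in M$. Take $x$ as in Lemma 5.2 and let $P=\operatorname{span}\{x,\nu\}$. This plane contains $R(x)$ and its normal, and it is spanned by them. By induction, it contains all the points $R^k(x)$ and their normals. The component of the normal orthogonal to $P$ thus has infinitely many zeros on the closed analytic curve $M\cap P$, so it vanishes on the whole curve.

The normal at $\rho(\omega)\omega$ is a multiple of $\rho\,\omega-\operatorname{grad}\rho$. We have therefore proved the following for a dense set of $\omega$, and by continuity for all $\omega$:

> (∗) If $\operatorname{grad}\rho(\omega)\neq0$, then $\operatorname{grad}\rho$ is everywhere tangent to the great circle through $\omega$ with direction $\operatorname{grad}\rho(\omega)$.

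In this proof, let $e=\operatorname{grad}\rho/\|\operatorname{grad}\rho\|$. For a tangent vector $v\perp e$, the derivative of $\|\operatorname{grad}\rho\|$ along $v$ is $\operatorname{Hess}\rho(v,e)=\operatorname{Hess}\rho(e,v)$, which is zero by (∗). So, away from critical points, $\|\operatorname{grad}\rho\|$ is locally a function of $\rho$.

Since $\rho$ is not constant, we can choose a component $N$ of a regular level set of $\rho$. For $\omega\in N$, put $\gamma_t(\omega)=\cos t\,\omega+\sin t\,e(\omega)$. For nearby points $\omega$ and small $t$, the functions $t\mapsto\rho(\gamma_t(\omega))$ solve the same scalar initial value problem. They are analytic in $t$ and $N$ is connected, so they all equal one nonconstant analytic function $\chi$ on $\mathbb R$. By (∗),
$$\operatorname{grad}\rho(\gamma_t(\omega))=\chi'(t)\big(-\sin t\,\omega+\cos t\,e(\omega)\big). \tag{8}$$

Write a principal curvature of $N$ at $\omega$ as $\cot t$ with $0<t<\pi$, so that $de(v)=-\cot t\;v$ for some tangent vector $v\ne0$. Then $d\gamma_t(v)=0$, and differentiating (8) along $v$ gives $0=-\chi'(t)v/\sin t$. Hence $t$ is one of the finitely many zeros of $\chi'$ in $[0,\pi]$. The ordered principal curvatures are continuous and take finitely many values, so they are constant. Since $\rho=\chi(t)$ on $N_t$, Proposition 5.1 gives (c).

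Finally, assume (c), with polynomial $F$. On $\mathbb S$ we have $\|\operatorname{grad}F\|^2=g^2(1-F^2)$. Take $\omega$ with $|F(\omega)|<1$. The function $g^{-1}\arccos F$ has unit gradient near $\omega$, so its gradient line through $\omega$ is an arc of a great circle $\Gamma$. In arc length, $F=\cos(gt+t_0)$ on this arc, and by analyticity on all of $\Gamma$.

The derivative of $F$ along $\Gamma$ therefore has modulus $\|\operatorname{grad}F\|$, so $\operatorname{grad}F$ is tangent to $\Gamma$. By (c), the same holds for $\operatorname{grad}\rho$ at the points of $\Gamma$ where $|F|<1$, and by continuity at the others. Hence the plane of $\Gamma$ contains $x=\rho(\omega)\omega$, $\nu$, $y$ and $\tilde\nu$.

Such points $\omega$ are dense, so $x,\nu,\tilde\nu$ are dependent on all of $M$. When $\nu$ and $\tilde\nu$ are independent, this says that $0\in\Pi(x)$, which is (b). ∎

## 6 Examples

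**Every isoparametric family occurs.** Given a Cartan–Münzner polynomial $F$ of degree $g$, let
$$f(x)=\|x\|^2+\|x\|^{2g}+\epsilon F(x)^2 .$$
The Hessian of $\|x\|^{2g}$ is at least $2g\|x\|^{2g-2}I$, and that of $F^2$ is $O(\|x\|^{2g-2})$. So $f$ is strongly convex for small $\epsilon>0$. Its level sets are centrally symmetric and are not spheres, so they do not have constant width. By Theorem 5.3, the plane search minimizes $f$ in one step from almost every point.

If $g\ge2$, ME does so from almost no point. Indeed, on a circle $\Gamma$ as above, $\rho$ is nonconstant with period $\pi/g$. The level sets are thus not ellipsoids, and Corollary 3.6 applies.

For $g=3$ one may take Cartan's cubic $F(X)=\sqrt6\operatorname{tr}X^3$ on the traceless symmetric $3\times3$ matrices. Here symmetry explains the termination, since the gradient at a diagonal matrix is diagonal. For $g=4$ one may take
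$$F(x)=\|x\|^4-2\sum_i\langle P_ix,x\rangle^2,$$
where the $P_i$ are symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$. Ferus, Karcher and Münzner [13] showed that infinitely many of these families are inhomogeneous, that is, their leaves are not orbits of a group of isometries. One-step termination therefore does not require a symmetry group that reduces the problem to two variables.

**Analyticity is needed in Theorem 5.3.** Let $\psi\ne0$ be any $C^\infty$ function on $\mathbb S$ with support in an open hemisphere. Put $\rho=1+\epsilon\psi$ and $f(x)=\|x\|^2/\rho(x/\|x\|)^2$. For small $\epsilon>0$, the function $f$ is differentiable, strongly convex and $C^\infty$ away from $0$.

On $M=\{f=1\}$ we have $R(x)+x\to0$ uniformly as $\epsilon\to0$. So, for small $\epsilon$, one of the points $x,y$ always lies in the unperturbed part of the sphere, where the normal line passes through $0$. Hence $0\in\Pi(x)$ for every $x$. As $M$ is not a centered sphere, this also shows that it is not of constant width. But $\psi$ is arbitrary, whereas (c) forces $\|\operatorname{grad}\rho\|$ to be constant on the components of regular level sets of $\rho$.

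**A piecewise quadratic in the plane.** Let $f(x)=x_1^2+x_2^2+\max(x_1,0)^2$. By Corollary 4.2, estimate (7) fails, although ME solves each of the two quadratic pieces in one step. For instance, $x=(-t,0)$ with $t>0$ gives $y=(t/\sqrt2,0)$ and $\mathrm{ME}(x)=\frac{2-\sqrt2}4x$. From these points the convergence is exactly linear.

## 7 Concluding remarks

We have characterized one-step termination for the two extensions of ME beyond quadratics. Searching the half-line of centers is exact only on ellipsoids with at most two distinct semi-axes. For Lipschitz gradients, its step is superlinear only when the small level sets approach such ellipsoids. Searching the whole plane is exact on a larger class, which in the analytic case is described by isoparametric families.

Three questions are left open. First, estimate (7) concerns all starting points near the minimizer, and we have not described which individual sequences converge superlinearly when it fails. Second, Theorem 4.1 rests on compactness and gives no rate; identity (5) is a natural starting point for a quantitative version. Third, we do not know which analytic functions are minimized in a fixed number $k\ge2$ of iterations.
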